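\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\Off}{\operatorname{Off}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\anorm}[1]{\bigl\|\,|#1|\,\bigr\|}
\newcommand{\rnorm}[1]{\bigl\|\,|#1|\one\bigr\|}
\newcommand{\Yt}{\widetilde{Y}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\Gh}{\widehat{G}}

\title{Determinant-Preserving Sparsification to $n^{4/3}$ Edges\\ in Nearly-Linear Time}
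\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a graph can be sparsified to well below $n^{1.5}$ edges, in nearly-linear time, without changing its spanning tree count by much. The input is a connected undirected graph with $n$ vertices, $m$ edges and polynomially bounded weight ratio, and a parameter $n^{-O(1)}\le\delta\le1/2$. In $\Ot(m)$ time we output a reweighted subgraph with $\Ot(n^{4/3}\delta^{-2/3})$ edges. With probability $9/10$ it is a spectral sparsifier whose total tree weight is within $1\pm\delta$ of the original. As a random object, it also preserves the distribution of spanning trees up to total variation distance $\delta$.

The determinant sparsifiers of Durfee, Peebles, Peng and Rao have $O(n^{1.5}\delta^{-2})$ edges and take quadratic time. The fastest previous construction, by Li and Yang, takes $\Ot(m+n^{1.5}\delta^{-1})$ time. More generally, we obtain $\Ot(nd)$ edges in $\Ot(m+n^2\delta^{-2}d^{-2})$ time for every $d\ge1$. Our method estimates the ratio between the determinants of a graph and of a random sample from it, without estimating either one. It does not speed up counting itself.
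\end{abstract}

\section{Introduction}

By the matrix-tree theorem, the total weight $\TT_G$ of the spanning trees of a graph $G$ is the determinant of its Laplacian with one row and column deleted. Every SDDM matrix is such a minor. Spectral sparsification controls each eigenvalue of the Laplacian, but $\TT_G$ is a product of $n-1$ eigenvalues, and a spectral sparsifier can change it by an exponential factor.

Durfee, Peebles, Peng and Rao~\cite{DPPR17} showed that about $n^{1.5}$ edges, sampled by accurate leverage scores, preserve both $\TT_G$ and the distribution of a random spanning tree. Their construction takes $O(n^2\delta^{-2})$ time and keeps $O(n^{1.5}\delta^{-2})$ edges for accuracy $1\pm\delta$. They also observed that their sampling scheme needs about $n^{1.5}$ edges even on the complete graph: with fewer, the tree count of the sample is no longer concentrated. Later work reduced the running time to $\Ot(m+n^{1.5}\delta^{-1})$~\cite{CGPSSW18,LY26}, which matches the number of samples that this scheme has to draw.

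In this paper we let the tree count of the sample fluctuate, measure the fluctuation, and cancel it by rescaling all weights by one number. The main technical point is that the measurement is cheap. If the sample has average degree about $d$, the change in $\log\TT_G$ can be found in nearly-linear time up to an error of about $\sqrt{n/d^3}$. This moves the threshold from $d=n^{1/2}$ to $d=n^{1/3}$.

\subsection{Our Results}

All input graphs are undirected, simple and connected, with positive weights whose largest and smallest values have ratio $n^{O(1)}$. We assume $n^{-O(1)}\le\delta\le1/2$ and count operations in exact real arithmetic. The notation $\Ot$ hides factors of $\log^{O(1)}n$. We write $L_G$ for the Laplacian and $\mu_G$ for the distribution that picks a spanning tree with probability proportional to the product of its weights.

\begin{theorem}\label{thm:main}
Given $G$ and $\delta$ as above, we can compute in $\Ot(m)$ time a random connected reweighted spanning subgraph $H$ of $G$ with $\Ot(n^{4/3}\delta^{-2/3})$ edges such that:
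\begin{enumerate}
\item With probability at least $9/10$,
\[
(1-\delta)\TT_G\le\TT_H\le(1+\delta)\TT_G
\qquad\text{and}\qquad
0.9\,L_G\preceq L_H\preceq1.1\,L_G .
\]
\item If we generate $H$ and then draw a tree from $\mu_H$, the law of this tree is within total variation distance $\delta$ of $\mu_G$.
\end{enumerate}
\end{theorem}

This improves both the time and the edge count in Theorem~1.1 of~\cite{DPPR17} by polynomial factors, and keeps the guarantee on the tree distribution proved there. It is one point on a tradeoff.

\begin{theorem}\label{thm:tradeoff}
Under the same assumptions, for every $d\ge1$ we can compute a graph $H$ with $\Ot(nd)$ edges and all the other properties in Theorem~\ref{thm:main} in time
\[
\Ot\!\left(m+\frac{n^2}{\delta^2d^2}\right).
\]
\end{theorem}

The size and the time should be read together. Given estimates of tree counts, one can rescale any spectral sparsifier to have the right determinant. The counting algorithm of Li and Yang~\cite{LY26} therefore yields $\Ot(n)$ edges in $\Ot(m+n^{1.5}\delta^{-1})$ time. Theorem~\ref{thm:tradeoff} is faster than this when $d\gg(n/\delta^2)^{1/4}$ and $m\ll n^{1.5}\delta^{-1}$. In particular, throughout the range
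\[
n^{4/3}\delta^{-2/3}\ll m\ll n^{1.5}\delta^{-1},
\]
we know of no earlier nearly-linear time algorithm that reduces the number of edges by a polynomial factor and preserves the determinant. The range includes dense graphs when $\delta$ is small. For $m=\Theta(n^2)$ and $\delta=n^{-1/2}$, the sampling bound $n^{1.5}\delta^{-1}$ saves nothing, whereas Theorem~\ref{thm:main} leaves $\Ot(n^{5/3})$ edges. We do not improve the time needed to estimate $\TT_G$ itself.

\subsection{Prior Work}

\subsubsection{Graph Sparsification}

Sampling by effective resistances gives spectral sparsifiers with $\Ot(n)$ edges~\cite{SS11}. The analysis of the same kind of sampling for determinants in~\cite{DPPR17} builds on Janson's study of spanning trees in random graphs~\cite{Jan94}. We sample by degrees inside expanders and treat the fluctuation of the degrees separately from the rest of the noise. This separation comes from work on spectral sketches~\cite{ACKQWZ16,JS18,CGPSSW18}.

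\subsubsection{Determinant Estimation}

The $\Ot(n^2\delta^{-2})$ counting algorithm of~\cite{DPPR17} was improved to $m^{1+o(1)}+n^{15/8+o(1)}\delta^{-7/4}$ by Chu et al.~\cite{CGPSSW18}. Li and Sachdeva~\cite{LS23} obtained $\Ot(m+n^{1.5}\delta^{-1})$ on expanders, and Liu, Peng and Yang~\cite{LPY25} obtained $\Ot(m^{1.5}\delta^{-1})$ in general. Li and Yang~\cite{LY26} recently reached $\Ot(m+n^{1.5}\delta^{-1})$ on all graphs, both for counting and for determinant sparsification.

The last three papers are closest to ours. From~\cite{LPY25} we take the idea of tracking the change in $\log\TT_G$ under edge deletions with random sign vectors, using the localization of electrical flows~\cite{SRS18}. Sparse approximations of electrical potentials appear in~\cite{LS23,LY26}. We compute ours differently, by an iteration that combines sampled matrix products~\cite{CL99} with recovery of a product from its sketch, in the spirit of~\cite{Pag13}. We also use Hutchinson's trace estimator~\cite{Hut89} and the telescoping sums of multilevel Monte Carlo~\cite{Gil08}.

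\subsubsection{Sampling Spanning Trees}

Random spanning trees can now be sampled in nearly-linear time~\cite{ALOVV21}, and we use this as a subroutine. We preserve $\mu_G$ by planting a random tree in the sample. This is a known device, closely related to the intermediate sampling steps of~\cite{AD20,ALV22}. The new part is that the determinant of the resulting graph can be corrected quickly.

\subsection{Organization}

Section~\ref{sec:background} lists the known results that we use, and Section~\ref{sec:sketch} outlines the argument. Section~\ref{sec:sampling} describes the sampling scheme. Section~\ref{sec:inverse} computes sparse approximations to the inverse Laplacian. Section~\ref{sec:change} uses them to estimate the change in the tree count, and Section~\ref{sec:final} proves the two theorems.

\section{Background}\label{sec:background}

\subsection{Graphs, Matrices, and Random Spanning Trees}

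Let $\chi_u$ be the indicator vector of $u$. For a matrix $Z$, we write $\norm Z$ for the operator norm, $\norm Z_F$ for the Frobenius norm, $\norm Z_{\max}$ for the largest absolute entry, and $|Z|$ for the entrywise absolute value. Vector norms are Euclidean unless marked. \emph{With high probability} (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$. All integer parameters are at most $n^{O(1)}$.

We say that a random estimate $\widehat t$ of a possibly random quantity $t$ has \emph{error} $\sigma$ if $\Ex[(\widehat t-t)^2\one_{\mathcal E}]\le\sigma^2$ for some event $\mathcal E$ that holds w.h.p. By the triangle inequality in $L^2$, errors add when polylogarithmically many estimates are summed, whether or not they are independent.

The matrix-tree theorem says that $n\TT_G$ is the determinant of $L_G$ on $\one^\perp$. The leverage score of $e=uv$ is $\tau_e=w_e(\chi_u-\chi_v)^\top L_G^\dagger(\chi_u-\chi_v)$.

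\begin{fact}[\cite{BP93}]\label{fact:negative}
For $F\subseteq E$ we have $\Pr_{T\sim\mu_G}[F\subseteq T]\le\prod_{e\in F}\tau_e$.
\end{fact}

\begin{fact}[\cite{ALOVV21}]\label{fact:sampler}
For every constant $c$, a tree whose law is within total variation distance $n^{-c}$ of $\mu_G$ can be generated in $\Ot(m)$ time.
\end{fact}

\subsection{Solvers, Expanders, and Localization}

\begin{fact}[\cite{ST14}]\label{fact:solver}
For every constant $c$, in $\Ot(m)$ time we can w.h.p.\ construct a symmetric linear operator $Z$, applicable in $\Ot(m)$ time, with $(1-n^{-c})L_G^\dagger\preceq Z\preceq(1+n^{-c})L_G^\dagger$.
\end{fact}

We write the algorithms as if these solves were exact, and account for the difference in Appendix~\ref{sec:deferred}.

\begin{fact}[\cite{SW19}]\label{fact:expander}
Given an unweighted graph with $m$ edges and $0<\phi<1$, in $O(m\phi^{-1}\log^4m)$ time we can, with high probability in $m$, partition its vertices so that each part induces a graph of conductance at least $\phi$ and $O(\phi m\log^3m)$ edges join different parts.
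\end{fact}

\begin{fact}[{\cite[Theorem 1.5]{SRS18}}]\label{fact:local}
In any connected weighted graph with Laplacian $L$, let $C$ have one row $\sqrt{w_e}(\chi_u-\chi_v)^\top$ for each edge $e=uv$. Then $\anorm{CL^\dagger C^\top}=O(\log^2n)$.
\end{fact}

\subsection{Sketches}

Below, $N=\Ot(n)$ is a dimension. We use a standard way to boost success probabilities. Suppose each of $O(\log n)$ independent candidates is within distance $r$ of a target with probability at least $2/3$. Then w.h.p.\ the candidate with the smallest median distance to the candidates is within $3r$ of the target. We call this the \emph{median trick}.

\begin{fact}[Sparse recovery~\cite{GLPS10,NS19}]\label{fact:recovery}
There is a constant $C_1\ge1$ with the following property. For every $s\ge1$ we can generate in $\Ot(N+s)$ time a random matrix $\Phi$ with $\Ot(s)$ rows and $N$ columns, each with $\Ot(1)$ nonzeros. For any fixed $f\in\R^N$, a decoder that is given $\Phi f$ runs in $\Ot(s)$ time and w.h.p.\ returns an $s$-sparse $\widehat f$ with
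\[
\|\widehat f-f\|\le C_1\min_{g\ s\text{-sparse}}\norm{f-g}.
\]
\end{fact}

The cited schemes have constant success probability and return $O(s)$ entries. The form above follows by applying the median trick and keeping the $s$ largest entries. For $s\ge N$ we take $\Phi=I$.

The next lemma is a hashed version of Hutchinson's estimator with a control variate. It is proved in Appendix~\ref{sec:deferred}.

\begin{lemma}\label{lem:trace}
Let $W,\Wt,K$ be $N\times N$ matrices, where $\Wt$ and $K$ are explicit and $W$ can be applied to a vector in time $t$. With $k$ \emph{probes} we can compute an unbiased estimate of $\tr(WK)$ with variance at most $2\|W-\Wt\|_F^2\norm K^2/k$, in time $\Ot(\nnz(\Wt)+\nnz(K)+k(N+t))$. Also, for a uniformly random $z\in\{\pm1\}^N$ and any matrix $Z$, the variable $z^\top Zz$ has mean $\tr Z$ and variance at most $2\norm Z_F^2$.
\end{lemma}

\section{Sketch of the Results}\label{sec:sketch}

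We split $G$ into expanders and give each vertex one coordinate for every expander that contains it. In these $\Ot(n)$ coordinates the inverse Laplacian becomes a matrix $Y$ of norm $\Ot(1)$. Sampling $\Ot(nd)$ edges independently is a random perturbation $K$ of norm $\Ot(d^{-1/2})$, and the change in the logarithm of the tree count is
\[
\log\det(I+YK)=\tr(YK)-\tfrac12\tr(YKYK)+\tfrac13\tr(YKYKYK)-\cdots .
\]
We want this number with variance $\Ot(n/d^3)$. A single probe achieves that for the terms of order three and higher, but it gives only $n/d$ and $n/d^2$ for the first two terms.

To do better, we compute a matrix $\Yt$ with $d$ nonzeros per row and $\|Y-\Yt\|_F^2=\Ot(n/d)$. It exists because of localization, and we find it in $\Ot(m+nd)$ time by solving only in a very sparse graph. We then separate the diagonal of $K$ from the rest.
\begin{enumerate}
\item The off-diagonal entries of $K$ are independent up to symmetry and have variance at most $d^{-2}$. In their contribution to $\tr(YK)$, replacing $Y$ by $\Yt$ costs variance $\Ot(n/d^3)$.
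\item The diagonal entries have variance up to $d^{-1}$, so the same replacement is too crude. We estimate their contribution along a sequence of sparsifiers of doubling density, with many probes on the sparse ones and few on the dense ones.
\item The term $\tr(YKYK)$ is a quadratic form in the sampling variables. The interactions of distinct edges through the diagonal of $K$ are evaluated with $\Yt$, and the other interactions of distinct edges are already small. The interaction of each edge with itself is estimated with two independent probes.
\end{enumerate}
The planted tree adds a perturbation of norm $\Ot(1/d)$, which is small enough to handle directly. Spending $k$ times longer divides the variance by $k$, and this gives the tradeoff.

\section{Sampling in Expander Coordinates}\label{sec:sampling}

In this section we define the coordinates, bound the inverse Laplacian in them, and describe the sample.

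\subsection{The Coordinates}

Group the edges into $O(\log n)$ classes in which weights differ by a factor of at most two. In each class apply Fact~\ref{fact:expander} with $\phi=\Theta(\log^{-3}n)$, chosen so that at most half of the edges are cut, and repeat on the cut edges. Once at most $n$ edges of a class remain, put each in a part by itself.

In $\Ot(m)$ time this partitions $E$ into connected subgraphs, which we call \emph{clusters}. Their vertex counts sum to $N=O(n\log^2n)$. By Cheeger's inequality, w.h.p.\ the weighted normalized Laplacian of every cluster has second eigenvalue at least $1/\gamma$, where $1\le\gamma=O(\log^6n)$. We condition on this event.

A \emph{port} $a$ is a pair consisting of a cluster $Q$ and a vertex $v(a)$ of $Q$. Let $c_a$ be the weighted degree of $v(a)$ in $Q$. An edge $e$ joins two ports $a,b$ of its cluster, and we put
\[
x_e=\sqrt{w_e/c_a}\,\chi_a-\sqrt{w_e/c_b}\,\chi_b\in\R^N .
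\]
Note that $\sum_ex_e(a)^2=1$ for every port $a$, and that $\norm{x_e}^2\ge1/n$. Let $B$ be the $N\times n$ matrix whose row for $a\in Q$ is
\[
\sqrt{c_a}\,(\chi_{v(a)}-\pi_Q)^\top,
\qquad\text{where}\qquad
\pi_Q=\frac{\sum_{b\in Q}c_b\chi_{v(b)}}{\sum_{b\in Q}c_b}.
\]
Both $B$ and $B^\top$ can be applied in $O(N)$ time. Let $u_Q$ be the unit vector proportional to $\sum_{a\in Q}\sqrt{c_a}\chi_a$. Directly from the definitions, for $e=uv$,
\[
B^\top x_e=\pm\sqrt{w_e}(\chi_u-\chi_v),\qquad B\one=0,\qquad B^\top u_Q=0,\qquad x_e^\top u_Q=0 .
\]

For $y\in\R^E$ define $A(y)=\sum_ey_ex_ex_e^\top$. For $y\ge0$ let $G(y)$ be the graph with weights $y_ew_e$. Its Laplacian is $L(y)=B^\top A(y)B$, and we set
\[
Y(y)=BL(y)^\dagger B^\top .
\]
We omit the argument when $y=\one$. The matrix $A$ is block diagonal, and its blocks are the normalized Laplacians of the clusters. Its kernel is therefore spanned by the $u_Q$, and its other eigenvalues lie in $[1/\gamma,2]$. Since the range of $B$ is orthogonal to this kernel,
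\begin{equation}\label{eq:dominate}
B^\top B\preceq\gamma L\qquad\text{and}\qquad\norm Y\le\gamma .
\end{equation}
Each $x_e$ has two nonzero entries, so $|x_e||x_e|^\top\preceq2\operatorname{diag}(x_ex_e^\top)$. Hence for $y\ge0$,
\begin{equation}\label{eq:abs}
\norm{A(y)}\le\anorm{A(y)}=\Bigl\|\sum_ey_e|x_e||x_e|^\top\Bigr\|\le2\max_aA(y)_{aa}.
\end{equation}
The matrix-tree theorem and the identity $\det(I+PQ)=\det(I+QP)$ give, for $y\ge0$,
\begin{equation}\label{eq:ratio}
\TT_{G(y)}/\TT_G=\det\bigl(I+YA(y-\one)\bigr).
\end{equation}

\begin{definition}
Let $\epsilon_0=1/(20(C_1+1)\gamma)$. A vector $y$ with entries in $\{0\}\cup[1,n]$ is \emph{good} if $\norm{A(y)-A}\le\epsilon_0$.
\end{definition}

\begin{lemma}\label{lem:good}
There is $1\le\lambda=\Ot(1)$ such that for all good $y$ and $y'$, the graph $G(y)$ is connected,
\[
\anorm{A(y)}\le4,\qquad\norm{Y(y)}\le2\gamma,\qquad\anorm{Y(y)}\le\lambda,
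\]
and $Y(y')=Y(y)-Y(y)A(y'-y)Y(y')$.
\end{lemma}

\begin{proof}
The diagonal entries of $A(y)$ are at most $2$, so \eqref{eq:abs} gives the first bound. The matrix $A(y)$ vanishes on the $u_Q$ and has eigenvalues in $[1/(2\gamma),4]$ on their orthogonal complement. Thus $B^\top B\preceq2\gamma L(y)$. This gives the second bound. It also gives connectivity, since $Bz=0$ implies $Lz=0$. The identity follows from $L(y)^\dagger-L(y')^\dagger=L(y)^\dagger(L(y')-L(y))L(y')^\dagger$.

For the third bound, let $X$ have columns $\sqrt{y_e}x_e$. Then $XX^\top=A(y)$, and $X^\top B$ is a weighted incidence matrix of $G(y)$. So $\Pi=X^\top Y(y)X$ satisfies $\anorm\Pi=O(\log^2n)$ by Fact~\ref{fact:local}. Since $A(y)^\dagger A(y)B=B$,
\[
Y(y)=A(y)^\dagger X\,\Pi\,X^\top A(y)^\dagger .
\]
By \eqref{eq:abs}, $\anorm X\le2$. Put $M=I-A(y)/4$ and $U=\sum_Qu_Qu_Q^\top$. Both are entrywise nonnegative and have norm one, and $A(y)^\dagger=\frac14\sum_{t\ge0}(M^t-U)$. Using $\anorm Z\le\sqrt N\norm Z$ we get
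\[
\anorm{M^t-U}\le\min\bigl\{2,\ \sqrt N\,(1-1/(8\gamma))^t\bigr\},
\]
and so $\anorm{A(y)^\dagger}=O(\gamma\log n)$. The quantity $\anorm{\cdot}$ is submultiplicative, which finishes the proof.
\end{proof}

\subsection{Independent Samples and Planted Samples}

For a parameter $d$ let $p_e=\min\{1,d\norm{x_e}^2\}$. A \emph{$d$-sample} is a vector $y$ whose entries are independent, with $y_e=1/p_e$ with probability $p_e$ and $y_e=0$ otherwise. Put $\xi_e=y_e-1$ and $v_e=\Ex\xi_e^2$. Then $\Ex\xi_e=0$, and $\xi_e=0$ when $p_e=1$. Therefore every edge satisfies
\begin{equation}\label{eq:moments}
|\xi_e|\le\frac1{d\norm{x_e}^2},\qquad v_e\le\frac1{d\norm{x_e}^2}.
\end{equation}

\begin{lemma}\label{lem:sample}
For $d\ge\log n$, w.h.p.\ a $d$-sample has $O(Nd)$ nonzeros and $\norm{A(\xi)}=O(\sqrt{\log n/d})$. In particular, there is an integer $d_0=\Ot(1)$ such that a $d$-sample is good w.h.p.\ whenever $d\ge d_0$.
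\end{lemma}

\begin{proof}
We have $\sum_ep_e\le d\tr A=dN$, so a Chernoff bound gives the count. By \eqref{eq:moments}, the summands $\xi_ex_ex_e^\top$ have norm at most $1/d$, and their total variance is $\sum_ev_e\norm{x_e}^2x_ex_e^\top\preceq A/d\preceq(2/d)I$. The matrix Bernstein inequality~\cite{Tro12} gives the norm bound.
\end{proof}

A \emph{planted $d$-sample} is obtained by drawing a $d$-sample $y$ and, independently, a tree $T\sim\mu_G$. Set $\zeta_e=1/p_e$ if $e\in T$ and $y_e=0$, and $\zeta_e=0$ otherwise. The result is $\Gh=G(y+\zeta)$.

\begin{lemma}\label{lem:plant}
If we generate $\Gh$ and then draw a tree from $\mu_{\Gh}$, the tree has law exactly $\mu_G$. Moreover, $\norm{A(\zeta)}=\Ot(1/d)$ w.h.p.
\end{lemma}

\begin{proof}
For $S\subseteq E$ put $P_0(S)=\prod_{e\in S}p_e\prod_{e\notin S}(1-p_e)$. For a spanning tree $T_0\subseteq S$,
\[
\Pr[T=T_0,\ E(\Gh)=S]
=\mu_G(T_0)\prod_{e\in S\setminus T_0}p_e\prod_{e\notin S}(1-p_e)
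=\frac{P_0(S)}{\TT_G}\prod_{e\in T_0}\frac{w_e}{p_e}.
\]
The last product is the weight of $T_0$ in $\Gh$. So the conditional law of $T$ given $\Gh$ is $\mu_{\Gh}$, and a fresh tree from $\mu_{\Gh}$ has the same unconditional law as $T$.

For the norm bound, fix a port $a$ and let $t_e=x_e(a)^2/\norm{x_e}^2\in[0,1]$. Since $\zeta_e\ne0$ only if $p_e<1$, we have $d\,A(\zeta)_{aa}\le\sum_{e\in T}t_e$. By \eqref{eq:dominate}, $\tau_e=x_e^\top Yx_e\le\gamma\norm{x_e}^2$, so $\sum_et_e\tau_e\le\gamma$. Expanding the product and applying Fact~\ref{fact:negative} to each term,
\[
\Ex\exp\Bigl(\sum_{e\in T}t_e\Bigr)
=\Ex\prod_e\bigl(1+(\exp(t_e)-1)\one_{e\in T}\bigr)
\le\prod_e(1+2t_e\tau_e)\le\exp(2\gamma).
\]
Markov's inequality and a union bound give $A(\zeta)_{aa}=O(\gamma+\log n)/d$ for all $a$ w.h.p. Now apply \eqref{eq:abs}.
\end{proof}

We generate $T$ with Fact~\ref{fact:sampler}. This can be coupled to agree with an exact draw w.h.p., so we treat it as exact.

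\section{Sparse Approximations of the Inverse}\label{sec:inverse}

This section provides two routines. The first approximates $Y(y)R$ by a sparse matrix, for a sparse $R$. The second uses the first to estimate weighted sums of the diagonal entries of $Y$.

\subsection{Sparse Products}

\begin{lemma}\label{lem:product}
Let $y$ be good, let $s\ge1$ be an integer, and let $R$ be an explicit $N\times N$ matrix with $\rnorm R\le\rho\sqrt N$. In time $\Ot(m+\nnz(R)+ns)$ we can compute a matrix $\Wt$ with at most $s$ nonzeros per row such that, w.h.p.,
\[
\|\Wt-Y(y)R\|_F=\Ot\bigl(\rho\sqrt{n/s}\bigr)
\qquad\text{and}\qquad
\rnorm\Wt=\Ot(\rho\sqrt N).
\]
\end{lemma}

Draw a $d_0$-sample $y^0$. W.h.p.\ it is good and has $\Ot(n)$ nonzeros, so $Y_0=Y(y^0)$ can be applied in $\Ot(n)$ time. Put $W=Y(y)R$ and $J=A(y-y^0)$. By Lemma~\ref{lem:good},
\[
W=Y_0(R-JW),\qquad\norm J\le2\epsilon_0,\qquad\anorm J\le8 .
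\]
We iterate this fixed point equation, keeping all matrices sparse.

\begin{algo}[\textsc{SparseProduct}]\label{alg:product}
Start from $\Wt=0$ and repeat the following $\lceil\log_2s\rceil+1$ times.
\begin{enumerate}
\item Let $\sigma=\sum_{a,b,c}|J_{ab}\Wt_{bc}|$ and $r=\lceil64Ns/\epsilon_0^2\rceil$. Draw $r$ independent triples $(a,b,c)$ with probabilities $|J_{ab}\Wt_{bc}|/\sigma$. Let $P$ be the average of the matrices $\sigma\operatorname{sign}(J_{ab}\Wt_{bc})\chi_a\chi_c^\top$ over these triples. If $\sigma=0$, let $P=0$.
\item Draw a fresh $\Phi$ from Fact~\ref{fact:recovery}. For $F=Y_0(R-P)$, compute $F\Phi^\top=Y_0\bigl((R-P)\Phi^\top\bigr)$.
\item Decode each row of $F\Phi^\top$, and let the results be the rows of the new $\Wt$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
To draw a triple, choose $b$ with probability proportional to the product of the $\ell_1$ norms of column $b$ of $J$ and row $b$ of $\Wt$, and then choose $a$ and $c$ independently. Step~1 thus takes $\Ot(m+ns)$ time. In Step~2, the columns of $\Phi$ are sparse, so $(R-P)\Phi^\top$ costs $\Ot(\nnz(R)+ns)$. It is followed by $\Ot(s)$ applications of $Y_0$. Step~3 takes $\Ot(s)$ time per row. This proves the time bound.

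Let $\theta=\lambda\rho\sqrt{N/s}$, so that $\rnorm W\le\lambda\rho\sqrt N=\theta\sqrt s$. Removing the $s$ largest entries from a vector $f$ leaves a vector of norm at most $\norm f_1/\sqrt s$. Hence $W$ is within Frobenius distance $\theta$ of a matrix with $s$-sparse rows.

Let $\eta=\|\Wt-W\|_F$ at the start of an iteration. Initially $\eta\le\theta\sqrt s$. Each row $\Wt_b$ is $s$-sparse, so $\|\Wt_b\|_1\le\norm{W_b}_1+\sqrt s\,\|\Wt_b-W_b\|$. Therefore
\begin{equation}\label{eq:mass}
\rnorm\Wt\le\sqrt s\,(\theta+\eta),
\qquad
\sigma=\one^\top|J||\Wt|\one\le8\sqrt{Ns}\,(\theta+\eta).
\end{equation}
The matrix $P$ is an average of $r$ independent matrices, each with mean $J\Wt$ and Frobenius norm $\sigma$. So $\Ex\|P-J\Wt\|_F\le\sigma/\sqrt r\le\epsilon_0(\theta+\eta)$. Since $F-W=Y_0\bigl(J(W-\Wt)+J\Wt-P\bigr)$,
\[
\Ex\norm{F-W}_F\le2\gamma\epsilon_0(3\eta+\theta)=\frac{3\eta+\theta}{10(C_1+1)} .
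\]
For the analysis, replace the output of any failed decoding by the best $s$-sparse approximation of that row. The modified process agrees with the algorithm w.h.p. In it, the new $\Wt$ is within $C_1(\theta+\norm{F-W}_F)$ of $F$. The new error $\eta'$ therefore satisfies
\begin{equation}\label{eq:contract}
\Ex\eta'\le C_1\theta+(C_1+1)\Ex\norm{F-W}_F\le0.3\eta+(C_1+0.1)\theta .
\end{equation}
After the last iteration $\Ex\eta=O(\theta)$. Markov's inequality and the median trick, in the Frobenius norm, give $\eta=O(\theta)$ w.h.p. The bound on $\rnorm\Wt$ then follows from \eqref{eq:mass}.
\end{proof}

\subsection{Weighted Sums of Diagonal Entries}

\begin{lemma}\label{lem:diagonal}
Given a diagonal matrix $R$ and an integer $s\ge1$, we can estimate $\tr(YR)$ with error $\Ot(\norm R\sqrt n/s)$ in time $\Ot(m+ns)$.
\end{lemma}

\begin{proof}
Assume $\norm R=1$. Let $\ell$ be the least positive integer with $2^\ell\ge s$. For $0\le j<\ell$ let $y^j$ be a $2^jd_0$-sample, and let $y^\ell=\one$. Put
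\[
Y_j=Y(y^j),\qquad K_j=A(y^{j+1}-y^j),\qquad W_j=Y_{j+1}RY_j .
\]
By Lemma~\ref{lem:sample}, w.h.p.\ all $y^j$ are good, $\norm{K_j}=\Ot(2^{-j/2})$, and $y^j$ has $\Ot(n2^j)$ nonzeros for $j<\ell$. The identity in Lemma~\ref{lem:good} telescopes to
\[
\tr(YR)=\tr(Y_0R)-\sum_{j=0}^{\ell-1}\tr(W_jK_j).
\]
Apply Lemma~\ref{lem:product} with sparsity $s$ to get $\Yt_j$ approximating $Y_j$. Since $\rnorm{R\Yt_j}=\Ot(\sqrt N)$, we may apply it again to get $\Wt_j$ approximating $Y_{j+1}(R\Yt_j)$. Then w.h.p.
\[
\|W_j-\Wt_j\|_F\le2\gamma\|Y_j-\Yt_j\|_F+\Ot\bigl(\sqrt{n/s}\bigr)=\Ot\bigl(\sqrt{n/s}\bigr).
\]

Now use Lemma~\ref{lem:trace}. Estimate $\tr(Y_0R)$ with $\Yt_0$ and $s$ probes. This has variance $\Ot(n/s^2)$ and takes $\Ot(ns)$ time. Estimate $\tr(W_jK_j)$ with $\Wt_j$ and $k_j=\lceil s/2^{j+1}\rceil$ probes. The variance is
\[
\Ot\Bigl(\frac ns\cdot2^{-j}\cdot\frac1{k_j}\Bigr)=\Ot(n/s^2).
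\]
For $j<\ell-1$, one application of $W_j$ takes $\Ot(n2^j)$ time, so the probes cost $\Ot(ns)$. For $j=\ell-1$ there is a single probe, costing $\Ot(m)$. Summing over the $O(\log n)$ levels proves the lemma.
\end{proof}

\section{Estimating the Change in the Tree Count}\label{sec:change}

We now prove the estimate on which the sparsification algorithm rests.

\begin{theorem}\label{thm:round}
There is an integer $d_1=\Ot(1)$ with the following property. For integers $d\ge d_1$ and $k\ge1$, a routine $\textsc{Round}(G,d,k)$ w.h.p.\ takes time $\Ot((m+nd)k)$ and returns a planted $d$-sample $\Gh$, together with an estimate of $\log(\TT_{\Gh}/\TT_G)$ that has error
\[
\Ot\!\left(\sqrt{\frac n{d^3k}}\right).
\]
W.h.p.\ $\Gh$ has $\Ot(nd)$ edges and $(1-\beta)L_G\preceq L_{\Gh}\preceq(1+\beta)L_G$, where $\beta=\frac1{200}\sqrt{d_1/d}$.
\end{theorem}

The routine starts by building the clusters. It then calls Lemma~\ref{lem:product} twice with $y=\one$ and $R=I$. This gives $\Yt$ with $dk$ nonzeros per row and $Y'$ with $k$ nonzeros per row, such that w.h.p.
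\begin{equation}\label{eq:approx}
\|Y-\Yt\|_F^2=\Ot\Bigl(\frac n{dk}\Bigr),\qquad\norm{Y-Y'}_F^2=\Ot\Bigl(\frac nk\Bigr).
\end{equation}
Any row of $\Yt$ or $Y'$ with norm above $\gamma$ is scaled down to norm $\gamma$. This is a projection onto a ball that contains the corresponding row of $Y$, so \eqref{eq:approx} still holds. We fix $\Yt$ and $Y'$ with these properties and write $\Delta=Y-\Yt$.

Next the routine draws the planted sample, independently of $\Yt$ and $Y'$. Put
\[
K=A(\xi),\qquad K_T=A(\zeta),\qquad\Kh=K+K_T .
\]
By Lemmas~\ref{lem:sample} and~\ref{lem:plant}, w.h.p.\ $\Gh$ has $\Ot(nd)$ edges and
\begin{equation}\label{eq:norms}
\norm K=\Ot(d^{-1/2}),\qquad\norm{K_T}=\Ot(d^{-1}).
\end{equation}
We choose $d_1\ge d_0$ large enough that these bounds imply $\gamma\|\Kh\|\le\beta$. As $L_{\Gh}-L_G=B^\top\Kh B$, the spectral claim follows from \eqref{eq:dominate}. Also $\|Y\Kh\|\le1/2$, so expanding the logarithm of \eqref{eq:ratio} gives
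\begin{equation}\label{eq:expand}
\log\frac{\TT_{\Gh}}{\TT_G}=\tr(YK)-\frac12\tr(YKYK)+\tr(YK_T)+\tr F,
\end{equation}
where
\[
F=-\frac12\bigl(Y\Kh Y\Kh-YKYK\bigr)+\sum_{r\ge3}\frac{(-1)^{r+1}}r(Y\Kh)^r .
\]

We estimate the first two terms of \eqref{eq:expand} in the next two subsections, and then the last two. Some errors are bounded by averaging over $\xi$, with no conditioning on $\xi$. The others are bounded by averaging over fresh probes, for each fixed outcome in which $y$ is good and \eqref{eq:norms} holds. Both kinds are errors in the sense of Section~\ref{sec:background}.

\subsection{The Linear Term}

Write $K_e=x_ex_e^\top=D_e+O_e$, where $D_e$ is diagonal and $O_e$ has zero diagonal. For each of the three families $P\in\{K,D,O\}$ define
\[
\nu^P_{ab}=\sum_ev_e\,(P_e)_{ab}^2 .
\]
These matrices are symmetric, $\nu^D$ is diagonal, and $\nu^K=\nu^D+\nu^O$.

\begin{lemma}\label{lem:profile}
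For all ports $a,b$ we have $\nu^D_{aa}\le1/d$, $\nu^O_{ab}\le1/d^2$, and $\sum_{b'}\nu^K_{ab'}\le2/d$.
\end{lemma}

\begin{proof}
By \eqref{eq:moments}, $v_ex_e(a)^2x_e(b)^2\le x_e(a)^2/d$ for all $a,b$, including $a=b$. Summing over $e$ and using $\sum_ex_e(a)^2=1$ gives the first and third bounds. Since $G$ is simple, at most one edge $e$ joins two distinct ports $a$ and $b$. If $v_e>0$ then $x_e(a)^2\le\norm{x_e}^2<1/d$, which gives the second bound.
\end{proof}

\begin{lemma}\label{lem:linear}
We can estimate $\tr(YK)$ with error $\Ot(\sqrt{n/(d^3k)})$ in time $\Ot(m+ndk)$.
\end{lemma}

\begin{proof}
Let $D=\sum_e\xi_eD_e$ be the diagonal part of $K$, and let $O=K-D$. We have $\norm D\le\norm K=\Ot(d^{-1/2})$. So Lemma~\ref{lem:diagonal} with $s=dk$ estimates $\tr(YD)$ with error $\Ot(\sqrt{n/(d^3k^2)})$.

We estimate $\tr(YO)$ by $\tr(\Yt O)$, which is computed exactly. The difference is $\sum_e\xi_e\tr(\Delta O_e)$, a sum of independent centered terms. By Lemma~\ref{lem:profile} and \eqref{eq:approx}, its second moment is
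\[
\sum_{a<b}\nu^O_{ab}(\Delta_{ab}+\Delta_{ba})^2\le\frac{2\norm\Delta_F^2}{d^2}=\Ot\Bigl(\frac n{d^3k}\Bigr).\qedhere
\]
\end{proof}

\subsection{The Quadratic Term}

For families $P,P'\in\{K,D,O\}$ and matrices $Z,Z'$ define
\[
\Off_{PP'}(Z)=\sum_{e\ne f}\xi_e\xi_f\tr(ZP_eZP'_f),
\qquad
q(Z,Z')=\sum_e\xi_e^2\,(x_e^\top Zx_e)(x_e^\top Z'x_e).
\]
Then $\tr(YKYK)=\Off_{KK}(Y)+q(Y,Y)$. By linearity in each family and cyclicity of the trace,
\begin{equation}\label{eq:split}
\Off_{KK}=\Off_{DD}+\Off_{KO}+\Off_{DO}.
\end{equation}

\begin{lemma}\label{lem:off}
The quantity $\Off_{DD}(\Yt)+\Off_{KK}(Y')-\Off_{DD}(Y')$ can be computed in time $\Ot((m+nd)k)$. As an estimate of $\Off_{KK}(Y)$ it has error $\Ot(\sqrt{n/(d^3k)})$.
\end{lemma}

\begin{proof}
For a family $P$, with $P$ also denoting $\sum_e\xi_eP_e$, we have
\[
\Off_{PP}(Z)=\tr\bigl((PZ)^2\bigr)-\sum_e\xi_e^2\tr(ZP_eZP_e).
\]
Each term of the last sum involves $O(1)$ entries of $Z$. If the rows of $Z$ are $s$-sparse, then $PZ$ and the trace of its square can be computed in $\Ot(s\nnz(P))$ time. Since $\nnz(K)=\Ot(m)$ and $\nnz(D)\le N$, the time bound follows.

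By \eqref{eq:split}, it is enough to bound the second moment of $\Off_{PP'}(Y)-\Off_{PP'}(Z)$ in two cases: $P=P'=D$ with $Z=\Yt$, and $P\in\{K,D\}$, $P'=O$ with $Z=Y'$. Put $\Theta=Y-Z$. The difference equals $\sum_{e\ne f}\xi_e\xi_ft_{ef}$, where
\[
t_{ef}=\sum_{a,b,a',b'}(P_e)_{ab}(P'_f)_{a'b'}\bigl(Y_{b'a}\Theta_{ba'}+\Theta_{b'a}Z_{ba'}\bigr).
\]
The products $\xi_e\xi_f$ for distinct unordered pairs are orthogonal, so the second moment is at most $2\sum_{e\ne f}v_ev_ft_{ef}^2$. Each $t_{ef}$ has at most $16$ nonzero summands. By Cauchy--Schwarz the second moment is at most
\begin{equation}\label{eq:four}
64\sum_{a,b,a',b'}\nu^P_{ab}\,\nu^{P'}_{a'b'}\bigl(Y_{b'a}^2\Theta_{ba'}^2+\Theta_{b'a}^2Z_{ba'}^2\bigr).
\end{equation}

In the first case only the terms with $a=b$ and $a'=b'$ remain. The entries of $Y$ and $Z$ are at most $\gamma$ in absolute value, and $\nu^D_{aa}\le1/d$. So \eqref{eq:four} is $O(\gamma^2\|Y-\Yt\|_F^2/d^2)$.

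In the second case use $\nu^O_{a'b'}\le1/d^2$. The columns of $Y$ and the rows of $Z$ have norm at most $\gamma$, and the row and column sums of $\nu^P$ are at most $2/d$. Hence
\begin{align*}
\sum_{b,a'}\Theta_{ba'}^2\sum_a\nu^P_{ab}\sum_{b'}Y_{b'a}^2&\le\frac{2\gamma^2}d\norm\Theta_F^2,\\
\sum_{b',a}\Theta_{b'a}^2\sum_b\nu^P_{ab}\sum_{a'}Z_{ba'}^2&\le\frac{2\gamma^2}d\norm\Theta_F^2 .
\end{align*}
So \eqref{eq:four} is $O(\gamma^2\norm{Y-Y'}_F^2/d^3)$. By \eqref{eq:approx}, the bound is $\Ot(n/(d^3k))$ in both cases.
\end{proof}

It remains to handle $q(Y,Y)$. Substituting $\Yt$ for $Y$ could introduce a bias, so we substitute two independent unbiased estimates of $Y$.

\begin{lemma}\label{lem:self}
We can estimate $q(Y,Y)$ with error $\Ot(\sqrt{n/(d^3k)})$ in time $\Ot(m+ndk)$.
\end{lemma}

\begin{proof}
Draw independent uniform $z_1,z_2\in\{\pm1\}^N$ and let $\Yh_i=\Yt+(\Delta z_i)z_i^\top$. The vector $\Delta z_i$ costs one solve and one multiplication by $\Yt$. After that, each entry of $\Yh_i$ is available in $\Ot(1)$ time. We return $q(\Yh_1,\Yh_2)$, which takes $\Ot(m)$ further time.

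Write $q(Z,Z')=\tr(Z\,\Psi(Z'))$, where $\Psi(Z')=\sum_e\xi_e^2(x_e^\top Z'x_e)x_ex_e^\top$. We have $|x_e^\top Z'x_e|\le2\norm{Z'}_{\max}\norm{x_e}^2$ and $|\xi_e|\le y_e+1$. Using \eqref{eq:moments} and the goodness of $y$,
\[
\norm{\Psi(Z')}\le\frac{2\norm{Z'}_{\max}}d\,\norm{A(y)+A}\le\frac{12\norm{Z'}_{\max}}d .
\]
Since $\Yh_i-Y=\Delta(z_iz_i^\top-I)$, we have
\[
q(\Yh_i-Y,Z')=z_i^\top\Psi(Z')\Delta z_i-\tr\bigl(\Psi(Z')\Delta\bigr).
\]
If $Z'$ is independent of $z_i$, Lemma~\ref{lem:trace} bounds the second moment of this by $O(\norm\Delta_F^2\,\Ex\norm{Z'}_{\max}^2/d^2)$.

The form $q$ is symmetric and bilinear, so
\[
q(\Yh_1,\Yh_2)-q(Y,Y)=q(\Yh_1-Y,\Yh_2)+q(\Yh_2-Y,Y).
\]
Here $\norm Y_{\max}\le\gamma$ and $\|\Yh_2\|_{\max}\le\gamma+\norm{\Delta z_2}_\infty$. The rows of $\Delta$ have norm at most $2\gamma$, so Hoeffding's inequality gives $\Ex\norm{\Delta z_2}_\infty^2=O(\gamma^2\log n)$. Both terms therefore have second moment $\Ot(\norm\Delta_F^2/d^2)=\Ot(n/(d^3k))$.
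\end{proof}

\subsection{The Remaining Terms}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Lemmas~\ref{lem:linear}, \ref{lem:off} and~\ref{lem:self} estimate the first two terms of \eqref{eq:expand} within the stated time and error.

For $\tr(YK_T)$, use Lemma~\ref{lem:trace} with the approximation $\Yt$ and one probe. By \eqref{eq:approx} and \eqref{eq:norms}, the variance is at most $2\norm\Delta_F^2\norm{K_T}^2=\Ot(n/(d^3k))$.

For $\tr F$, note that \eqref{eq:norms} and $\|Y\Kh\|\le1/2$ give
\[
\norm F\le\gamma^2\bigl(\norm K\norm{K_T}+\norm{K_T}^2\bigr)+(\gamma\|\Kh\|)^3=\Ot(d^{-3/2}).
\]
The same bound holds after truncating the series to $O(\log n)$ terms, and the truncation changes $\tr F$ by at most $n^{-c}$, for any desired constant $c$. The truncated matrix can be applied in $\Ot(m)$ time and has squared Frobenius norm $\Ot(n/d^3)$. Lemma~\ref{lem:trace}, with the zero approximation and $k$ probes, estimates its trace with variance $\Ot(n/(d^3k))$ in time $\Ot(mk)$.

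Adding the estimates proves the error bound. The claims about the size and the spectrum of $\Gh$ were proved above.
\end{proof}

\section{Determinant-Preserving Sparsification}\label{sec:final}

We halve the degree parameter from one round to the next, so that large values of $k$ are used only on graphs that are already sparse. Below, $\Lambda=\Ot(1)$ is sufficiently large, and we assume $d_1\ge10$.

\begin{algo}[\textsc{Sparsify}$(G,\delta,d)$]\label{alg:sparsify}
Let $d_*=\max\{\lceil d\rceil,d_1\}$. If $m\le nd_*$, return $G$. Otherwise:
\begin{enumerate}
\item Let $\ell$ be the least integer with $2^\ell nd_*\ge m$, and let $G_0=G$.
\item For $i=1,\dots,\ell$, set $h_i=2^{\ell-i}d_*$ and $k_i=\lceil\Lambda n/(\delta^2h_i^3)\rceil$. Compute $(G_i,\varphi_i)=\textsc{Round}(G_{i-1},h_i,k_i)$.
\item Let $\varphi=\sum_i\varphi_i$. Return $G_\ell$ with all weights multiplied by $\exp(-\varphi/(n-1))$.
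\end{enumerate}
If a round exceeds the time or size bound of Theorem~\ref{thm:round}, stop and return any spanning tree of $G$.
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
We may assume $m>nd_*$, so that $n>10$ and $1\le\ell=O(\log n)$.

\textbf{Intermediate graphs.} The spectral errors of the rounds sum to at most $\frac1{200}\sum_{j\ge0}2^{-j/2}<0.018$. So w.h.p., by induction on $i$,
\begin{equation}\label{eq:spectral}
\exp(-0.02)L_G\preceq L_{G_i}\preceq\exp(0.02)L_G .
\end{equation}
The weight of a surviving edge never decreases. By \eqref{eq:spectral} it is at most twice the largest weighted degree of $G$. All the $G_i$ thus satisfy one polynomial bound on the weight ratio, and Theorem~\ref{thm:round} applies to them with the same polylogarithmic factors.

\textbf{Size and running time.} The input to round $i$ has $\Ot(nh_i)$ edges, so the round takes time
\[
\Ot(nh_ik_i)=\Ot\Bigl(nh_i+\frac{n^2}{\delta^2h_i^2}\Bigr).
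\]
Since $nh_1<m$ and $h_i\ge d$, the total is $\Ot(m+n^2\delta^{-2}d^{-2})$. The output has $\Ot(nd_*)=\Ot(nd)$ edges. It is connected because it contains the last planted tree.

\textbf{Tree count.} For sufficiently large $\Lambda$, each $\varphi_i$ estimates $\log(\TT_{G_i}/\TT_{G_{i-1}})$ with error at most $\delta/(20\ell)$. So $\varphi$ estimates $\log(\TT_{G_\ell}/\TT_G)$ with error at most $\delta/20$. By Markov's inequality,
\[
\bigl|\varphi-\log(\TT_{G_\ell}/\TT_G)\bigr|\le\delta/4
\]
except with probability $1/25+n^{-c}$. Every spanning tree has $n-1$ edges, so $\TT_H=\exp(-\varphi)\TT_{G_\ell}$. On this event $\TT_H/\TT_G$ lies between $\exp(-\delta/4)$ and $\exp(\delta/4)$, and hence in $[1-\delta,1+\delta]$.

\textbf{Spectrum.} By \eqref{eq:spectral}, $|\log(\TT_{G_\ell}/\TT_G)|\le0.02(n-1)$. On the same event, $|\varphi|/(n-1)\le0.02+\delta/40<0.04$. Together with \eqref{eq:spectral}, this puts $L_H$ within a factor $\exp(\pm0.06)$ of $L_G$. All of these events hold together with probability at least $9/10$.

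\textbf{Tree distribution.} First suppose that the planted trees are exact samples and that the algorithm never stops early. Conditioned on $G_{i-1}$ and its clusters, Lemma~\ref{lem:plant} gives $\Ex\,\mu_{G_i}=\mu_{G_{i-1}}$. Hence $\Ex\,\mu_{G_\ell}=\mu_G$. Multiplying all weights by a common factor does not change the tree distribution, so $\mu_H=\mu_{G_\ell}$ whether or not $\varphi$ is accurate. The actual algorithm can be coupled to agree with this one except with probability $n^{-c}$, and we choose $c$ so that $n^{-c}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $d=(n/\delta^2)^{1/3}$, so that $n^2\delta^{-2}d^{-2}=nd=n^{4/3}\delta^{-2/3}$. If $m\le nd$, return $G$. Otherwise Theorem~\ref{thm:tradeoff} gives $\Ot(nd)$ edges in time $\Ot(m+nd)=\Ot(m)$.
\end{proof}

\begin{thebibliography}{ACKQWZ16}
\small
\bibitem[ACKQWZ16]{ACKQWZ16} A.~Andoni, J.~Chen, R.~Krauthgamer, B.~Qin, D.~Woodruff, Q.~Zhang. On sketching quadratic forms. ITCS 2016.
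\bibitem[AD20]{AD20} N.~Anari, M.~Derezi\'nski. Isotropy and log-concave polynomials: accelerated sampling and high-precision counting of matroid bases. FOCS 2020.
\bibitem[ALOVV21]{ALOVV21} N.~Anari, K.~Liu, S.~Oveis Gharan, C.~Vinzant, T.-D.~Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. STOC 2021.
\bibitem[ALV22]{ALV22} N.~Anari, Y.~P.~Liu, T.-D.~Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. FOCS 2022.
\bibitem[BP93]{BP93} R.~Burton, R.~Pemantle. Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. Ann.\ Probab., 1993.
\bibitem[CGPSSW18]{CGPSSW18} T.~Chu, Y.~Gao, R.~Peng, S.~Sachdeva, S.~Sawlani, J.~Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS 2018.
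\bibitem[CL99]{CL99} E.~Cohen, D.~Lewis. Approximating matrix multiplication for pattern recognition tasks. J.\ Algorithms, 1999.
\bibitem[DPPR17]{DPPR17} D.~Durfee, J.~Peebles, R.~Peng, A.~B.~Rao. Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. FOCS 2017. arXiv:1705.00985.
\bibitem[Gil08]{Gil08} M.~Giles. Multilevel Monte Carlo path simulation. Oper.\ Res., 2008.
\bibitem[GLPS10]{GLPS10} A.~Gilbert, Y.~Li, E.~Porat, M.~Strauss. Approximate sparse recovery: optimizing time and measurements. STOC 2010. arXiv:0912.0229.
\bibitem[Hut89]{Hut89} M.~Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. Comm.\ Statist.\ Simulation Comput., 1989.
\bibitem[Jan94]{Jan94} S.~Janson. The numbers of spanning trees, Hamilton cycles and perfect matchings in a random graph. Combin.\ Probab.\ Comput., 1994.
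\bibitem[JS18]{JS18} A.~Jambulapati, A.~Sidford. Efficient $\Ot(n/\epsilon)$ spectral sketches for the Laplacian and its pseudoinverse. SODA 2018.
\bibitem[LPY25]{LPY25} Y.~P.~Liu, R.~Peng, J.~Yang. Approximate spanning tree counting from uncorrelated edge sets. arXiv:2505.14666, 2025.
\bibitem[LS23]{LS23} L.~Li, S.~Sachdeva. A new approach to estimating effective resistances and counting spanning trees in expander graphs. SODA 2023. arXiv:2211.01468.
\bibitem[LY26]{LY26} R.-H.~Li, Y.~Yang. An $m+n^{3/2}$ algorithm for counting spanning trees by $\ell_1$-regularized resistance. arXiv:2609.03574, 2026.
\bibitem[NS19]{NS19} V.~Nakos, Z.~Song. Stronger L2/L2 compressed sensing; without iterating. STOC 2019. arXiv:1903.02742.
\bibitem[Pag13]{Pag13} R.~Pagh. Compressed matrix multiplication. ACM Trans.\ Comput.\ Theory, 2013.
\bibitem[SRS18]{SRS18} A.~Schild, S.~Rao, N.~Srivastava. Localization of electrical flows. SODA 2018. arXiv:1708.01632.
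\bibitem[SS11]{SS11} D.~Spielman, N.~Srivastava. Graph sparsification by effective resistances. SIAM J.\ Comput., 2011.
\bibitem[ST14]{ST14} D.~Spielman, S.-H.~Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J.\ Matrix Anal.\ Appl., 2014.
\bibitem[SW19]{SW19} T.~Saranurak, D.~Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA 2019.
\bibitem[Tro12]{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. Found.\ Comput.\ Math., 2012.
\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $S$ be an $N\times k$ matrix whose row $a$ contains a single uniform sign $z_a$, in a uniform column $h(a)$, with all choices independent. For any matrix $Z$,
\[
\tr(S^\top ZS)-\tr Z=\sum_{a<b}(Z_{ab}+Z_{ba})\,z_az_b\,\one_{h(a)=h(b)} .
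\]
The summands are centered and orthogonal, so the variance is $\sum_{a<b}(Z_{ab}+Z_{ba})^2/k\le2\norm Z_F^2/k$. The case $k=1$ is the last claim of the lemma.

Our estimate of $\tr(WK)$ is $\tr(\Wt K)+\tr(S^\top(W-\Wt)KS)$. It is unbiased, and its variance is as claimed because $\|(W-\Wt)K\|_F\le\|W-\Wt\|_F\norm K$. Each row of $S$ has one nonzero, so $KS$ and $S^\top\Wt$ take $O(\nnz(K)+\nnz(\Wt)+Nk)$ time. We apply $W$ to the $k$ columns of $KS$. The trace of the product of a $k\times N$ and an $N\times k$ matrix takes $O(Nk)$ time, and $\tr(\Wt K)$ is computed by matching the nonzeros of the two matrices.
\end{proof}

\paragraph{Approximate solves.}
For good $y$, Fact~\ref{fact:solver} replaces $Y(y)$ by a fixed linear operator within distance $2\gamma n^{-c}$ of it, where the constant $c$ is ours to choose.

In Algorithm~\ref{alg:product}, the decoder then receives an exact sketch of a slightly different matrix $F$. The change in $F$ has Frobenius norm at most $2\gamma n^{-c}\norm{R-P}_F$. We have $\norm R_F\le\theta\sqrt s$ and $\norm P_F\le\sigma$, so by \eqref{eq:mass} this is $n^{-c+O(1)}(\theta+\eta)$. For large $c$, inequality \eqref{eq:contract} becomes $\Ex\eta'\le\eta/2+(C_1+1)\theta$, which is all that the proof needs.

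Every other solve occurs in an explicit polynomial expression that is added to the final estimate. These expressions have constant degree and polynomially bounded factors, except for the series in $F$ in \eqref{eq:expand}, whose factors $Y\Kh$ have norm at most $1/2$. The final estimate therefore changes by $n^{-c+O(1)}$, which is below the stated errors for large $c$.

\end{document}
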